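# Beating the Semiring Bound for Repeated Min-Plus Sparse Matrix Dense Vector Multiplication in the I/O-Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Bender, Brodal, Fagerberg, Jacob, and Vicari determined how many block transfers a semiring program needs to multiply an $N\times N$ matrix with $kN$ entries by a vector. Over a wide range of parameters, the answer exceeds the scanning bound $kN/B$ by a factor $\Theta(\log_{M/B}N)$. We ask whether this factor is needed in the min-plus semiring, whose addition merely selects one of its arguments.

Let the numbers be integers filling words of $w\ge\log N$ bits, let $k\ge w^5$, and let the memory hold at least a sufficiently large constant number of blocks and at most $N$ words. We give a deterministic, exact, linear-space algorithm that multiplies a fixed matrix by any online sequence of vectors and spends

$$O\!\left(\frac{kN}{B}\left(1+\frac{\log_{M/B}N}{\log k}\right)\right)$$

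I/Os on each of them, with $O(w^3)$ exceptions. The preprocessing and each exception cost $O(\frac{kN}{B}\log_{M/B}N)$ I/Os. If also $k\ge N^\varepsilon$ for a fixed $\varepsilon>0$, the displayed bound is the scanning bound, and it can be attained cache-obliviously without a tall cache. The algorithm works outside the semiring model: it compares, subtracts, and packs short integers into words.

For the min-max semiring, a randomized, always correct algorithm achieves the same bound, amortized and in expectation. Here only the positions of the entries are fixed, and their values arrive afresh, in row-major order, with every vector. For $k\ge N^\varepsilon$ this is optimal.

## 1 Introduction

Sparse-matrix dense-vector multiplication (SpMV) over the min-plus semiring is the task of computing

$$y_i=\min_j\,(a_{ij}+x_j),$$

where $j$ ranges over the stored entries of row $i$. It is one round of the Bellman–Ford algorithm and one step of Viterbi decoding. Such applications use one matrix many times. Each vector depends on the previous result, so the vectors cannot be handled in a batch.

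We study the problem in the I/O-model [1], with memory size $M$ and block size $B$. Bender et al. [2] considered programs that are valid over every commutative semiring. For $N\times N$ matrices with $kN$ entries and $k\le N^{1/3}$, they proved that the worst-case complexity is

$$\Theta\!\left(\min\left\{\frac{kN}{B}\left(1+\log_{M/B}\frac{N}{kM}\right),\;kN\right\}\right),\tag{1}$$

even if the program chooses the layout of the matrix. For $M\le N^{1/3}$ and $B\ge\log N$, this is $\Theta(\log_{M/B}N)$ times the cost of scanning the matrix. Bounds of this kind have since been obtained for parallel external memory [9] and for products of two sparse matrices [14].

The first example of a semiring in [2] is the tropical one. That paper also shows that comparisons are useless for ordinary real arithmetic [2, Lemma 2]. The proof does not cover the tropical example, where a minimum needs only one of its arguments in full. This suggests our question: *does min-plus SpMV require the logarithmic factor in (1), or can the losing entries be discarded at the cost of a scan?*

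For numbers of a few bits, packing them into words removes the factor. We are interested in numbers that fill a word. Bit manipulation has overcome other bounds that assume indivisible items, for instance for dictionaries [11]. Recently Li, Li, and Liu [13] used network coding to sort $N$ integers of $\Theta(\log N)$ bits in

$$O\!\left(\frac NB\left(1+\frac{\log N}{(\log(M/B))^{1-\delta}(\log M)^{\delta}}\right)\right)$$

I/Os, for every fixed $0<\delta<1/2$. This speeds up sorting-based SpMV when the memory holds few blocks. However, the overhead in this bound is always at least $\log_M N$, and for a tall cache ($M\ge B^2$) it is the classical one. For tall caches, we know of no earlier improvement on (1) for min-plus SpMV with word-size numbers.

**Results.** Assume words of $w\ge\log N$ bits, integer inputs of one word each, $k\ge w^5$, and $c_0B\le M\le N$ for a sufficiently large constant $c_0$. We prove the following.

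- A deterministic algorithm with $O(kN)$ words of storage multiplies a fixed min-plus matrix by any online sequence of vectors. All but $O(w^3)$ of the multiplications take
$$O\!\left(\frac{kN}{B}\left(1+\frac{\log_{M/B}N}{\log k}\right)\right)\tag{2}$$
I/Os, however long the sequence is. The preprocessing and each remaining multiplication take $O(\frac{kN}{B}\log_{M/B}N)$ I/Os (Theorem 6).
- Every matrix has a representation in $O(kN)$ words with which (2) holds for every vector. We do not give an efficient way to find it (Corollary 7).
- A cache-oblivious version takes $O(\frac{kN}{B}\log_kN)$ I/Os on all but $O(w^3)$ multiplications, without a tall cache (Corollary 8).
- For the product $y_i=\min_j\max\{a_{ij},x_j\}$, bound (2) holds amortized and in expectation. Only the positions of the entries must be fixed; new values may be supplied in row-major order with each vector. For $k\ge N^\varepsilon$ this is optimal (Theorem 9).

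Bound (2) is the scanning bound whenever $\log k\cdot\log(M/B)=\Omega(\log N)$. For example, take $w=\Theta(\log N)$, $k=N^{1/4}$, $B=\log^2N$, and $M=B^2$. Then (1) and the approach through [13] both cost $\Theta(\log N/\log\log N)$ scans per multiplication, whereas (2) is $O(1)$ scans.

We obtain no improvement for a matrix pattern that is used only once, for $k<w^5$, or for ordinary arithmetic. We prove no lower bound for preprocessed min-plus matrices.

**Map.** Section 2 fixes the model. Section 3 treats matrices without weights, and Section 4 reduces min-plus multiplication to that case. Section 5 treats the min-max semiring.

### 1.1 Roadmap of the Algorithm

The expensive part of SpMV is to carry one word per entry from column order to row order. Carrying a few bits per entry along a known permutation costs only a scan. Our aim is to rule out almost all entries, with certainty, by sending few bits.

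Without weights, the numbers $x_j$ can be replaced by their ranks. Each entry sends the digits of its rank, most significant first, until it is seen to lose. This is slow only if many ranks share long prefixes with the winner of their row. In that event we split the matrix along these prefixes into pieces with fewer columns, in which all future ranks are shorter. Splitting duplicates rows and columns. The main point is that the duplication stays small (Lemma 2).

With weights, we maintain for every entry an interval containing $a_{ij}$. Its ends have the form $f(j)+g(i)$, for one of a few pairs of vectors $f,g$. Minimizing over such ends is an unweighted problem, and it eliminates every entry whose interval lies too high. If many entries survive, then all of them are nearly tight for the current vector. That vector therefore supplies new pairs $f,g$ that halve their intervals. This can happen only a bounded number of times (Lemma 5).

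Several ingredients have precedents. Larsen and Williams [12] extract structure from expensive queries in dense online Boolean multiplication. Shifting rows and columns to make nearly tight entries small underlies scaling algorithms [8] and the bounded-difference min-plus product [3]. Our intervals are an approximate form of Fischer's select-plus decompositions [6]. Hu and Polak [10] bucket by rank to reduce dense online min-max multiplication to the Boolean case. These works concern running time rather than block transfers.

## 2 Model of Computation

A word has $w\ge\log N$ bits; logarithms are to base 2 unless indicated. The memory holds $M$ words, and an I/O transfers a block of $B$ words. Computation in memory is free. A **record** is an item of $O(1)$ words. An array of short items is **packed** if it is stored as one bit string.

The matrix has $H=kN$ stored **entries**, so $k\le N$ is the average number per column. As in [2], the set of their positions is the **conformation**. Empty rows have result $\infty$ and are ignored. All $a_{ij}$ and $x_j$ are integers in $[0,2^w)$. Signed numbers and the max-plus semiring reduce to this case by shifting and negating. Each product must be output before the next vector is revealed.

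Throughout the paper we assume

$$k\ge w^5\qquad\text{and}\qquad c_0B\le M\le N,\tag{3}$$

where $c_0$ is a sufficiently large absolute constant. For $M>N$, the algorithms of [2] already meet the scanning bound.

Our algorithms use a **fan-out** $F$, a power of two with $2\le F\le 2M/(c_0B)$. Define

$$p=\left\lceil\frac{\log N}{\log F}\right\rceil,\qquad T=\left\lceil\frac{\log k}{10}\right\rceil,\qquad \Phi=\frac HB\left(1+\frac{p}{\log k}\right).$$

Except in Section 4.3, $F$ is as large as possible. Then $p=\Theta(\log_{M/B}N)$, and $O(\Phi)$ is bound (2). For every choice of $F$,

$$p\le w,\qquad T\le w,\qquad p\log F\le 2w,\qquad w^5\le H/B.\tag{4}$$

Merge sort with fan-out $F$ sorts $r\le N^{O(1)}$ records in $O(p(1+r/B))$ I/Os.

To **evaluate** a list of $r$ entries, we sort it by column, attach the numbers $x_j$, sort it by row, and take row minima. This costs $O(p(r+N)/B)$ I/Os. Since $pN\le H$, we can evaluate $H/p$ entries in $O(H/B)$ I/Os.

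### 2.1 Discussion of the model

Our results do not contradict (1). We compare and subtract numbers, store data derived from earlier vectors, and pack digits of ranks into words. The semiring machine offers no comparisons, subtraction, or packing.

The argument of [2] against comparisons uses that a polynomial is determined by its values on an open set. A min-plus product is piecewise linear and is not determined in this way. The argument concerns comparison trees, which remember the outcome of every test for free. We make no use of such memory. Our algorithms are uniform, and everything they know is stored in memory or on disk.

## 3 Matrices without Weights

Let $G$ be a bipartite graph with $H$ edges and $n\le 8w^3N$ vertices. Left vertices play the role of columns, and right vertices that of rows. An edge may carry $O(1)$ words of data. A query supplies an $O(w)$-bit integer **key** for each left vertex, and is of one of two kinds.

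- A **minimum query** asks, for each non-isolated right vertex, for a neighbor of smallest key, together with that key.
- A **threshold query** also supplies an $O(w)$-bit threshold for each right vertex. It asks for a list of the edges whose key is strictly below their threshold. It may come with a packed **mask** of one bit per edge, in the order in which the edges were first presented. In that case only marked edges are listed.

### 3.1 Routing Short Messages

Let $D$ be a string of $m$ digits from $\{0,\dots,F-1\}$. To **apply** $D$ to an array of length $m$ is to sort the array stably, using $D[a]$ as the key of its $a$-th item. A **router** is a sequence of $2p$ such strings, each packed. It realizes the permutation obtained by applying them in turn. By (4), it consists of at most $4mw$ bits. This is the multiary form of the wavelet matrix [5].

**Lemma 1.** *Let $m\le N^2$.*

*(i) A router for any given permutation of $m$ items can be built in $O(p(1+m/B))$ I/Os.*

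*(ii) Given a router, a packed array of $m$ messages of $b=O(w)$ bits can be rearranged by its permutation, or by the inverse, in $O(p+\frac mB(1+pb/w))$ I/Os.*

*(iii) Given a router and a packed mask on its input, a router for the permutation induced on the marked items can be built in $O(p+m/B)$ I/Os.*

*Proof.* By Lemma 10 in the appendix, applying or undoing one string costs $O(1+m(b+\log F)/(wB))$ I/Os. Summing over $2p$ strings and using $p\log F\le2w$ gives (ii).

For (i), write the destinations with $2p$ digits in base $F$, which is possible because $F^{2p}\ge N^2$. Radix sort them, least significant digit first, and record the digit string used in each pass.

For (iii), send the mask through the router. Before applying a string, write a copy of it without the digits at currently unmarked positions. Stable sorting commutes with deleting items, so these copies form the required router. The cost is that of (ii) with $b=1$, and $p\le w$. ∎

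### 3.2 Answering a Query

Let $L=\lceil(\log n)/T\rceil$. Since $w^5\le k\le N$, we have $\log n=O(\log N)$, and hence

$$L=O(\log N/\log k),\qquad pL/w=O(p/\log k).\tag{5}$$

We maintain a partition of the edges into **pieces**. A piece $P$ has its own **copy** of each vertex incident with one of its edges. It also has an integer **height** $h_P\in[1,T]$, and we keep the invariant that

$$P\text{ has at most }2^{Lh_P}\text{ left copies.}\tag{6}$$

Initially there is a single piece, of height $T$.

We store a table of the copies, giving the vertex and the piece of each. The edges are stored twice: the **left list** is sorted by left copy, and the **right list** by right copy. An edge record holds its data, its original position, its two copies, and the height of its piece. One router leads from the left list to the right list. Another leads from the original edge order to the right list.

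There are at most $2H$ copies. Thus the structure occupies $O(H)$ words and can be built from the partition in $O(pH/B)$ I/Os.

**Ranks and targets.** A query begins by ordering the left copies of each piece $P$ by key, breaking ties arbitrarily. The position of a copy, counted from zero, is its **rank**. By (6), we can write it as a string of exactly $h_P$ digits of $L$ bits, most significant first.

Each right copy $v$ in $P$ has a **target**, which is one of these ranks.

- In a minimum query, it is the smallest rank among the neighbors of $v$ in $P$. The algorithm does not yet know it.
- In a threshold query, it is the largest rank in $P$ whose key is below the threshold of $v$. If there is none, we call $v$ **void** and let its target be zero.

Ranks and threshold targets are computed by sorting the copies a constant number of times. By scanning, we write the ranks into the left list, and any known targets and void flags into the right list. A mask, if present, is routed to the right list.

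It now suffices to compare, for each edge, the rank of its left copy with the target of its right copy. In a threshold query, we list the marked edges whose right copy is not void and whose rank is at most the target. In a minimum query, exactly one edge at each right copy has rank equal to the target. We sort these edges to fetch their keys, and take the minimum over the copies of each right vertex.

**Rounds.** For an edge $e$ in $P$, let its **depth** $d_e$ be the length of the longest common prefix of its rank and its target, capped at $h_P-1$. The comparisons are made in rounds, on scratch copies of the two lists and of the router between them. At first all edges are active. Round $t=1,2,\dots$ has three steps.

1. Extract digit $t$ of the rank of every active edge from the left list, and route these digits to the right list.
2. Compare each received digit with digit $t$ of the target. An edge in $P$ **retires** if the digits differ or $t=h_P$. Its comparison is then decided.
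3. Route one bit per edge back, telling whether it retired. Delete the retired edges from both lists and from the router.

Edge $e$ is active precisely in rounds $1,\dots,d_e+1$.

In a minimum query, step 2 must find digit $t$ of the target of each right copy $v$ that has an active edge. All active edges at $v$ agree with the target in the first $t-1$ digits, and none has a smaller rank. The edge whose rank is the target has depth $h_P-1$, so it is among them. Hence the required digit is the smallest one received at $v$, and one extra scan of the right list finds it.

Let $m_t$ be the number of active edges in round $t$. By Lemma 1 and (5), the round costs

$$O\!\left(p+\frac{m_t}{B}\left(1+\frac p{\log k}\right)\right)\tag{7}$$

I/Os. Moreover, $\sum_t m_t=H+\sum_e d_e$.

### 3.3 Refining the Pieces

We abandon the rounds as soon as the next one would take $\sum_t m_t$ above $2H$. This happens only if $\sum_e d_e>H$. We then answer the query by sorting the edge lists, which also gives all targets and depths, in $O(pH/B)$ I/Os.

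Afterwards we **refine** the partition. For an edge $e$ in $P$, let $s_e$ consist of the first $d_e$ digits of its rank. These are also the first $d_e$ digits of its target. For each string $s$ that occurs, the edges of $P$ with $s_e=s$ form a new piece of height $h_P-|s|\ge1$. The new pieces replace the old ones, and the structure is rebuilt.

At most $2^{L(h_P-|s|)}$ ranks begin with $s$, so (6) is preserved.

**Lemma 2.** *Any sequence of queries causes fewer than $T$ refinements. At all times, every vertex has at most $4^T$ copies.*

*Proof.* Give each edge the height of its piece. The sum of these heights starts at $TH$ and remains positive. A refinement lowers it by $\sum_e d_e>H$. This proves the first claim.

Consider one refinement and one old copy $v$. For an edge $e$ at $v$, the string $s_e$ is the prefix of length $d_e$ of a string that depends only on $v$: its rank if $v$ is a left copy, and its target otherwise. So the new copy to which $e$ is attached is determined by $v$ and the number $d_e$.

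By induction, after $U$ refinements, the copy of a given vertex to which an edge is attached is determined by the $U$ depths that the edge had in those refinements. These are nonnegative integers with sum at most $T-1$, because their sum is the height that the edge has lost. The number of such sequences is

$$\binom{U+T-1}{U}\le 2^{U+T-1}\le4^T.\qquad∎$$

Altogether we obtain the following.

**Theorem 3.** *Assume (3). A bipartite graph with $H$ edges and at most $8w^3N$ vertices can be preprocessed in $O(pH/B)$ I/Os into a deterministic structure of $O(H)$ words that answers minimum and threshold queries. In any sequence, fewer than $T$ queries change the structure, and they take $O(pH/B)$ I/Os each. Every other query takes $O(\Phi)$ I/Os.*

*Proof.* Only the last assertion remains. We have $4^T\le4k^{1/5}$. By Lemma 2, the number $n'$ of copies therefore satisfies

$$p\,n'\le p\,4^Tn\le 32\,w^4k^{1/5}N\le32H.$$

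Hence reading the query, computing ranks and targets, and finishing a minimum query take $O(H/B)$ I/Os. So do routing a mask and writing the output.

If no refinement occurs, there are at most $T$ rounds and $\sum_t m_t\le2H$. By (7), they cost $O(pT+\Phi)$ in total. Finally, $pT\le w^2\le H/B$ by (4). ∎

## 4 Min-Plus Multiplication

### 4.1 Classes of Entries

We maintain a partition of the entries into **classes**. A class $C$ has a **level** $\lambda_C\in\{0,\dots,w\}$ and two integer vectors $f_C,g_C$ of length $N$. Every entry $(i,j)$ of $C$ satisfies

$$0\le a_{ij}-f_C(j)-g_C(i)<2^{\lambda_C}.\tag{8}$$

Initially there is one class, of level $w$, with both vectors zero.

The **class graph** has a left vertex $(C,j)$ and a right vertex $(C,i)$ for every class $C$, column $j$, and row $i$. An entry $(i,j)$ of $C$ is an edge between these two vertices. We keep this graph in the structure of Theorem 3.

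Given a vector $x$, define for an entry $e=(i,j)$ of class $C$

$$\mathrm{val}_e=a_{ij}+x_j,\qquad \mathrm{lo}_e=x_j+f_C(j)+g_C(i),\qquad \mathrm{hi}_e=\mathrm{lo}_e+2^{\lambda_C}-1.$$

By (8), $\mathrm{lo}_e\le\mathrm{val}_e\le\mathrm{hi}_e$. The product is computed in three steps.

1. Give $(C,j)$ the key $x_j+f_C(j)$ and make a minimum query. Add $g_C(i)+2^{\lambda_C}-1$ to the answer at $(C,i)$, and minimize over the classes. This gives
$$z_i=\min\{\mathrm{hi}_e: e\text{ in row }i\}.$$
2. With the same keys, give $(C,i)$ the threshold $z_i-g_C(i)$ and make a threshold query. It lists exactly the entries with $\mathrm{lo}_e<z_i$. We call them **open**.
3. Evaluate the open entries. Output as $y_i$ the minimum of $z_i$ and the values of the open entries in row $i$.

**Lemma 4.** *The output is the min-plus product.*

*Proof.* Let $e$ have the smallest value in row $i$. Every upper end in the row is at least $\mathrm{val}_e$, so $z_i\ge\mathrm{val}_e$, and the output is at least $\mathrm{val}_e$. If $z_i=\mathrm{val}_e$, the output is correct. Otherwise $\mathrm{lo}_e\le\mathrm{val}_e<z_i$, so $e$ is open and is evaluated. ∎

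### 4.2 Halving the Intervals

If at most $H/p$ entries are open, the classes stay as they are. Otherwise we **reclassify** all open entries after computing the product.

Let $e=(i,j)$ be open, in a class of level $\lambda$. Then

$$\mathrm{lo}_e<z_i\le\mathrm{hi}_e.$$

In particular $\lambda\ge1$. Both $z_i$ and $\mathrm{val}_e$ lie in $[\mathrm{lo}_e,\mathrm{hi}_e]$, so $|\mathrm{val}_e-z_i|<2^\lambda$. Therefore

$$q=\left\lfloor\frac{\mathrm{val}_e-z_i}{2^{\lambda-1}}\right\rfloor\in\{-2,-1,0,1\}.$$

For each pair $(\lambda,q)$ that occurs, we create one new class of level $\lambda-1$, with

$$f(j)=-x_j,\qquad g(i)=z_i+q\,2^{\lambda-1}.$$

It receives all open entries with this pair, whatever their previous classes were. For such an entry,

$$a_{ij}-f(j)-g(i)=\mathrm{val}_e-z_i-q\,2^{\lambda-1}\in[0,2^{\lambda-1}),$$

so (8) holds again. We then build the structure of Theorem 3 from scratch for the new class graph.

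**Lemma 5.** *Any sequence of vectors causes fewer than $wp$ reclassifications. There are never more than $4w^2p$ classes, and all coordinates of their vectors have $w+O(1)$ bits.*

*Proof.* Give each entry the level of its class. The sum of these levels starts at $wH$ and is never negative. A reclassification lowers it by more than $H/p$, so there are at most $wp-1$ of them. Each creates at most $4w$ classes, for a total of at most $1+4w(wp-1)\le4w^2p$.

For any entry $e$ in row $i$, we have $0\le z_i\le\mathrm{hi}_e<\mathrm{val}_e+2^w<3\cdot2^w$. Hence all coordinates of the new vectors have absolute value $O(2^w)$. ∎

**Theorem 6.** *Assume (3), and let $A$ be an $N\times N$ matrix with $kN$ entries that are $w$-bit integers. A deterministic algorithm using $O(kN)$ words computes the exact min-plus products of $A$ with any online sequence of vectors of $w$-bit integers. The preprocessing and every multiplication take $O(\frac{kN}{B}\log_{M/B}N)$ I/Os. All but $O(w\log k\,\log_{M/B}N)$ of the multiplications take*

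$$O\!\left(\frac{kN}{B}\left(1+\frac{\log_{M/B}N}{\log k}\right)\right)$$

*I/Os.*

*Proof.* Correctness is Lemma 4. By Lemma 5, the class graph has at most $8w^2pN\le8w^3N$ vertices, and all keys and thresholds have $O(w)$ bits. So Theorem 3 applies. The vectors of all classes occupy $O(w^3N)=O(H)$ words. Forming keys, thresholds, and $z$ takes $O(pw^3N/B)=O(H/B)$ I/Os by scanning and sorting.

Call a multiplication **slow** if it causes a refinement or a reclassification. One that is not slow makes two queries of cost $O(\Phi)$ and evaluates at most $H/p$ entries. It therefore costs $O(\Phi)$.

In a slow multiplication, the queries, the evaluation, the relabeling of entries, and the rebuilding each cost $O(pH/B)$. So does the preprocessing.

By Lemma 5, the structure for the class graph is started at most $wp$ times. Between two starts it is refined at most $T-1$ times. Together with the reclassifications, this gives at most $wpT$ slow multiplications. ∎

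By (4), the number $wpT$ is at most $w^3$. With unrestricted preprocessing, the exceptions can be removed.

**Corollary 7.** *Under the assumptions of Theorem 6, every matrix has a representation in $O(kN)$ words from which its min-plus product with any vector of $w$-bit integers is computed deterministically within bound (2).*

*Proof.* Start the algorithm of Theorem 6. As long as some vector would cause a slow multiplication, present such a vector. This stops after at most $wpT$ steps. In the resulting state no vector is slow, and further multiplications leave the state unchanged. ∎

The search for slow vectors in this proof may take exponential time. Theorem 6 involves no such search.

### 4.3 Cache-Oblivious Algorithm

Take $F=2$, so that $p=\lceil\log N\rceil$. All sorting is then binary merge sort, and every digit string is applied by the second method in the proof of Lemma 10. The whole algorithm becomes a succession of simultaneous scans of a constant number of arrays. It never refers to $M$ or $B$, so it is cache-oblivious [7].

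The analysis in terms of $p$ and $\Phi$ holds for every admissible $F$. Since $k\le N$, we now have $\Phi=O(\frac HB\log_kN)$.

**Corollary 8.** *Under the assumptions of Theorem 6, there is a deterministic cache-oblivious algorithm using $O(kN)$ words for which all but $O(w\log k\log N)$ multiplications take $O(\frac{kN}{B}\log_kN)$ I/Os. The preprocessing and each remaining multiplication take $O(\frac{kN}{B}\log N)$ I/Os.*

## 5 Min-Max Multiplication

We now compute $y_i=\min_j\max\{a_{ij},x_j\}$, and let $\mathrm{val}_e=\max\{a_{ij},x_j\}$ for $e=(i,j)$. Only the conformation is known in advance. Each multiplication receives, on disk, a new vector and new values $a_{ij}$ in row-major order.

No classes are needed here, because a test $\mathrm{val}_e<z_i$ splits into $a_{ij}<z_i$ and $x_j<z_i$. We keep the conformation itself in the structure of Theorem 3, presenting its edges in row-major order. The thresholds $z_i$ come from random sampling in the manner of Clarkson and Shor [4].

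1. Scan the matrix. Select the first entry of each row, and every other entry independently with probability $1/p$. Evaluate the selected entries, and let $z_i$ be their smallest value in row $i$.
2. In another scan, mark the entries with $a_{ij}<z_i$. Make a threshold query with this mask, keys $x_j$, and thresholds $z_i$. It lists exactly the entries with $\mathrm{val}_e<z_i$.
3. Sort the listed entries by position and fetch their numbers $a_{ij}$ in a scan. Evaluate them, and output for each row the minimum of their values and $z_i$.

**Theorem 9.** *Assume (3), and fix a conformation with $kN$ entries. Any $R$ online min-max multiplications, each with new $w$-bit integer inputs and with the matrix in row-major order, can be performed without error in an expected total of*

$$O\!\left(R\,\frac{kN}{B}\left(1+\frac{\log_{M/B}N}{\log k}\right)+\frac{kN}{B}\log k\,\log_{M/B}N\right)$$

*I/Os, including preprocessing. If $k\ge N^\varepsilon$ for a fixed $\varepsilon>0$ and $R\ge\log k\,\log_{M/B}N$, this is $O(kN/B)$ per multiplication, which is optimal among algorithms that never err.*

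*Proof.* The number $z_i$ is the value of an entry in row $i$, and all smaller values in that row are evaluated. So the output is correct for every sample.

The expected size of the sample is at most $N+H/p$. Hence step 1 costs $O(H/B)$ in expectation.

Order the entries of a row by value, breaking ties in a fixed way. The $r$-th entry can be listed only if none of the first $r$ was selected. The expected number of listed entries in the row is thus at most

$$\sum_{r\ge1}(1-1/p)^r<p.$$

Step 3 therefore costs $O(H/B+p^2N/B)=O(H/B)$ in expectation. By Theorem 3, the preprocessing and all threshold queries together cost $O(R\Phi+TpH/B)$. This gives the upper bound.

For the lower bound, let all entries be 1 and let $x=0$. Changing any one entry to 0 changes the product. An algorithm that never errs must therefore read all entries, which takes $\Omega(kN/B)$ I/Os in every multiplication. ∎

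## A Technical Lemma

**Lemma 10.** *Let $D$ be a packed string of $m\le N^2$ digits from $\{0,\dots,F-1\}$. Applying $D$ to a packed array of $m$ items of $b=O(w)$ bits, or undoing this operation, takes $O(1+m(b+\log F)/(wB))$ I/Os.*

*Proof.* Let $\beta=1+m(b+\log F)/(wB)$. The input and the output occupy $O(\beta)$ blocks, and the memory holds at least $c_0F/2$ blocks. If $\beta\le F$, we can read everything and work in memory, using $O(\beta)$ I/Os.

The second method works for every $\beta$. Scan $D$ to count the occurrences of each digit. The counts divide the output into $F$ consecutive segments, one per digit. Keep a position and a buffer of $O(1)$ blocks for each segment. Scan $D$ together with the array, and append each item to the segment of its digit. A block shared by several segments is read before it is rewritten. To undo the operation, scan $D$ and take for each digit the next item of its segment.

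Partially used blocks occur only at the ends of segments, so either direction costs $O(\beta+F)$ I/Os. This is $O(\beta)$ if $\beta>F$, and also if $F=2$. ∎
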